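\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\gobs}{g^{\mathrm{obs}}}
\newcommand{\udag}{u^\dagger}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\Pen}{\mathcal R}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Sharp limits of $L^1$ data fitting]{Sharp limits of $L^1$ data fitting
with convex penalties for nonlinear inverse problems under sampled Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"atz and Werner showed that Tikhonov regularization with $L^1$ data fidelity
converges at the rate $\sigma^{\gamma}$, $\gamma=2s/(2a+2s+d)$, under sampled
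Gaussian noise of variance $\sigma^2$ and negligible discretization error. Here
the operator is $a$-smoothing and possibly nonlinear, $a>d/2$ is an integer, and
the solution has Sobolev smoothness $0<s<a$. We determine how far this can be
improved by changing the penalty and the parameter choice. For $n$ quasi-uniform
samples and effective dimension $N\le n$, the best rate attainable with a convex
penalty is $N^{-s/d}+(\sigma N/n)^\gamma$ in the worst case over operators. The
minimax rate is $N^{-s/d}$, which can be smaller by a power of $n$. The lower
bound holds for one specially constructed nonlinear operator, even if the penalty
is adapted to it and the parameter depends on the data. We also find the
corresponding rate for every Huber fidelity. A suitable threshold, depending on
$n$, $\sigma$ and the smoothness, is minimax optimal over the operator class for
all numbers of outliers at once.
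\end{abstract}

\maketitle

\section{Introduction}

Consider an inverse problem $F(u)=g$ with a possibly nonlinear operator
$F:D(F)\subset L^2(\Omega)\to H^a(\M)$. Throughout, $\Omega,\M\subset\R^d$ are
smooth bounded domains and $a>d/2$ is an integer. We call $F$
\textbf{$a$-smoothing} if
\begin{equation}\label{eq:smoothing}
\begin{aligned}
\|u-v\|_{H^{-a}(\Omega)}&\le C_F\|F(u)-F(v)\|_{L^2(\M)},\\
\|F(u)-F(v)\|_{H^a(\M)}&\le C_F\|u-v\|_{L^2(\Omega)}
\end{aligned}
\end{equation}
for all $u,v\in D(F)$, where $H^{-a}(\Omega)$ is the dual of $H^a_0(\Omega)$. The
exact solution $\udag\in D(F)$ is assumed to lie in
\[
B:=\{u\in H^s_0(\Omega):\|u\|_{H^s}\le1\},\qquad 0<s<a.
\]
At quasi-uniform points $x_1,\dots,x_n\in\M$ we observe
\begin{equation}\label{eq:data}
\gobs_i=F(\udag)(x_i)+\xi_i,\qquad
\xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad 0<\sigma\le1 .
\end{equation}

If outliers are suspected, one often reconstructs $\udag$ by
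\begin{equation}\label{eq:tik}
\hat u_\alpha\in\argmin_{u\in D(F)}\big[S_\tau(u)+\alpha\Pen(u)\big],\qquad
S_\tau(u):=\frac1n\sum_{i=1}^n\rho_\tau\big(\gobs_i-F(u)(x_i)\big),
\end{equation}
with $\alpha>0$ and a penalty $\Pen:L^2(\Omega)\to(-\infty,\infty]$ which is
finite somewhere on $D(F)$. Our main interest is \textbf{$L^1$ data fitting},
$\rho_0(t)=|t|$. We treat it together with Huber's functions \cite{Hub64}, given
for $\tau>0$ by $\rho_\tau(t)=t^2/(2\tau)$ if $|t|\le\tau$ and
$\rho_\tau(t)=|t|-\tau/2$ otherwise.

Error bounds for $L^1$ data fitting under impulsive noise were developed in
\cite{HW14,KWH16,HW22}, and the question of lower bounds was raised in
\cite[Sec.~6]{HW14}. B\"atz and Werner \cite[Cor.~4.7]{BW25} applied this theory
to \eqref{eq:data}. For $\Pen=\frac12\|\cdot\|_{L^2}^2$ and negligible
discretization error they obtained
\begin{equation}\label{eq:BW}
\big(\E\|\hat u_\alpha-\udag\|_{L^2}^2\big)^{1/2}=\mathcal O(\sigma^\gamma),
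\qquad \gamma:=\frac{2s}{2a+2s+d}.
\end{equation}
Since $\gamma$ is the minimax exponent of the white noise model, they concluded
that robustness is asymptotically free. However, the white noise level
corresponding to \eqref{eq:data} is $\sigma/\sqrt n$. This leaves a gap between
\eqref{eq:BW} and the minimax rate, and one may hope to close it by a finer
analysis, a better parameter choice or a better penalty.

We determine how much of the gap can be closed under \eqref{eq:smoothing} with
convex penalties. Define the \textbf{effective dimension} $N$ by
\begin{equation}\label{eq:N}
N:=\min\Big\{n,\Big(\frac n{\sigma^2}\Big)^{\frac1{2\mu}}\Big\},\qquad
\mu:=\frac{2a+2s+d}{2d}>1 .
\end{equation}
The minimax rate is $N^{-s/d}=\max\{n^{-s/d},(\sigma/\sqrt n)^\gamma\}$. We show
that the best rate of $L^1$ data fitting is
\begin{equation}\label{eq:main}
N^{-s/d}+\Big(\frac{\sigma N}{n}\Big)^\gamma .
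\end{equation}
It is attained for every $a$-smoothing operator when $\Pen$ is the indicator
function of $B$. Conversely, we construct a single $a$-smoothing operator on all
of $L^2(\Omega)$ for which no convex penalty and no parameter choice does better.
The penalty may depend on $F$, $n$, $\sigma$ and the sampling points. There are
four regimes:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\text{noise level}&\text{minimax rate}&L^1\text{ fitting, best convex penalty}\\ \hline
\sigma\le n^{-\mu}&n^{-s/d}&n^{-s/d}\\
n^{-\mu}\le\sigma\le n^{1/2-\mu}&n^{-s/d}&\sigma^\gamma\\
n^{1/2-\mu}\le\sigma\le n^{(1-\mu)/2}&(\sigma/\sqrt n)^\gamma&(\sigma N/n)^\gamma\\
n^{(1-\mu)/2}\le\sigma\le1&(\sigma/\sqrt n)^\gamma&(\sigma/\sqrt n)^\gamma
\end{array}
\]
In the second regime the rate in \eqref{eq:BW} is thus a true barrier for $L^1$
data fitting. At its upper end, least squares attains the better rate
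$\sigma^{2s/(2a+2s)}$. The usual Huber threshold, a fixed multiple of $\sigma$,
suffers the same loss. The threshold $\tau=N^{1-\mu}$ removes it and is also
optimal in the presence of outliers. Our lower bound needs a nonlinear operator
or a nonconvex domain. It makes no claim about linear operators on convex domains.

The last regime agrees with classical results on robust smoothing splines, which
attain least squares rates for a fixed noise distribution \cite{Cox83,Kal20}. Our
upper bound uses the entropy method \cite{vdG00}, which was applied to penalized
least squares for nonlinear inverse problems in \cite{NGW20}, and it handles
outliers as in \cite{HW14}. For direct regression with adversarial outliers see
\cite{Chi19,ZW23,MAM25}. Lower bounds for whole classes of penalties are known for
least squares in high-dimensional linear regression \cite{ZWJ17,CM22}. That the
$L^1$ loss is insensitive to errors on small sets was exploited in \cite{CKMY20}
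to prove lower bounds for convex losses under contamination. Our main lower bound
uses this insensitivity too, but for uncontaminated data. We combine it with a
midpoint argument and with the soft covering idea of information theory
\cite{Wyn75}.

Section 2 contains the upper bound. In Section 3 we construct the operator and
prove the lower bound, which is the main result. Section 4 derives the exact
rates, and Section 5 lists some open questions.

\section{Error bounds for constrained data fitting}

\subsection{General setup}

The points are \textbf{quasi-uniform} in the sense that their mutual distances are
at least $C_X^{-1}n^{-1/d}$ and every point of $\M$ is within $C_Xn^{-1/d}$ of one
of them. A cube of side $b$ in $\M$ then contains at most $Cnb^d$ points if
$b\ge n^{-1/d}$, and at least $cnb^d$ points if $b\ge Cn^{-1/d}$. We always assume
that $n$ exceeds a fixed constant. The generic constants $c,C>0$, and those
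implied by $\asymp$, may depend on the domains, the operator, $a$, $s$ and $C_X$.
They never depend on $n$, $\sigma$, $\tau$, $\Pen$ or the number of outliers.
Estimators are assumed measurable.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_a$ for the usual
Hilbert norm of $H^a(\M)$, and $\rho=\rho_\tau$. Put
\[
\kappa:=\sigma+\tau,\qquad \chi(t):=\min\{t^2/\kappa,|t|\},\qquad
G:=\frac{\sigma^2N}{\kappa n}.
\]
The number $G$ will act as an \textbf{effective noise level}. Note that
$\gamma=s/(d\mu)<1/2$ and, by \eqref{eq:N},
\begin{equation}\label{eq:G}
G\le\frac{\sigma N}n\le\sigma\sqrt{\frac Nn}\le N^{1/2-\mu}=N^{-(a+s)/d},
\end{equation}
where the last inequality is an equality if $N<n$.

We use the interpolation inequalities
\begin{equation}\label{eq:interp}
\|u\|\le C\|u\|_{H^{-a}}^{\frac s{a+s}}\|u\|_{H^s}^{\frac a{a+s}},\qquad
\|g\|_\infty\le C\|g\|_{L^2}^{1-\frac d{2a}}\|g\|_a^{\frac d{2a}},
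\end{equation}
and the sampling inequality \cite{ALT07}
\begin{equation}\label{eq:sampling}
\|g\|_{L^2}^2\le Cn^{-2a/d}\|g\|_a^2+\frac Cn\sum_{i=1}^ng(x_i)^2,
\qquad g\in H^a(\M).
\end{equation}
By \cite{BS67}, $B$ can be covered by $\exp(C\varepsilon^{-d/s})$ balls of radius
$\varepsilon$ in $L^2(\Omega)$, and the unit ball of $H^a(\M)$ by
$\exp(C\varepsilon^{-d/a})$ balls of radius $\varepsilon$ in the supremum norm.

\subsection{Properties of the data fidelity}

We call $Z$ sub-Gaussian with parameter $v$ if
$\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2v^2/2}$ for all $\lambda\in\R$. Let
\[
\Gamma_t(y):=\rho(y-t)+\rho(y+t)-2\rho(y).
\]

\begin{lemma}\label{lem:loss}
Let $\xi\sim\mathcal N(0,\sigma^2)$. There is an absolute constant $c_0>0$ such
that the following holds for all $\tau\ge0$.
\begin{enumerate}
\item[(a)] $\chi\le2\rho$, $\E\rho(\xi)\le2\sigma^2/\kappa$, and
$\E[\rho(\xi-t)-\rho(\xi)]\ge c_0\chi(t)$ for $t\in\R$.
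\item[(b)] $\rho(\xi-t)-\rho(\xi-t')$ is sub-Gaussian with parameter
$2\sigma\min\{|t-t'|/\kappa,1\}$.
\item[(c)] If $0<t\le\sigma$ and $|m|\le\sigma$, then
$0\le\Gamma_t\le4\sigma t/\kappa$ and $\E\Gamma_t(m+\xi)\ge c_0t^2/\kappa$.
\item[(d)] If $p\le-t<0<t\le p'$, then
$\rho(y-p)+\rho(y-p')-2\rho\big(y-\frac{p+p'}2\big)\ge\Gamma_t(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $U$ is uniform on $[-\tau,\tau]$ and independent of $\xi$, then
$\rho(t)=\E|t-U|-\tau/2$. So the second derivative of the even convex function
$t\mapsto\E\rho(\xi-t)$ is twice the density of $\xi+U$. For $|t|\le\tau+2\sigma$
this density is at least $c\sigma^{-1}\mathbb P[|t-U|\le3\sigma]\ge c/\kappa$.
This gives the lower bounds on the expectations in (a) and (c).

The other claims in (a) and (c) follow from
$\frac12\min\{t^2/\tau,|t|\}\le\rho(t)\le\min\{t^2/\tau,|t|\}$ and
$\Gamma_t\le2\min\{t,t^2/\tau\}$. The function $y\mapsto\rho(y-t)-\rho(y-t')$ is
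bounded by $|t-t'|$ and has Lipschitz constant at most $\min\{2,|t-t'|/\tau\}$.
Hoeffding's lemma and Gaussian concentration therefore give (b). For $\tau=0$, the
left side of (d) equals $2\operatorname{dist}(y,\R\setminus[p,p'])$, which grows
with the interval $[p,p']$. Averaging over $U$ gives (d) in general.
\end{proof}

\subsection{Error bounds}

We say that the data are \textbf{$\eta$-corrupted}, $0\le\eta\le1$, if at most
$\eta n$ entries of \eqref{eq:data} have been replaced by arbitrary values. The
positions and values may be random and may depend on $\udag$ and $\xi$.

\begin{theorem}\label{thm:upper}
Let $F$ be $a$-smoothing, $\udag\in B\cap D(F)$ and $\tau\ge0$, and let the data
be $\eta$-corrupted. Every estimator $\hat u\in B\cap D(F)$ with
$S_\tau(\hat u)\le S_\tau(\udag)$ satisfies
\[
\big(\E\|\hat u-\udag\|^2\big)^{1/2}\le
C\big[N^{-s/d}+G^\gamma+(\kappa\eta)^\gamma+\eta^{s/d}\big].
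\]
\end{theorem}

This applies to \eqref{eq:tik} with the convex penalty $\Pen=\iota_B$, which is
$0$ on $B$ and $\infty$ elsewhere. Minimizers exist if $D(F)$ is closed, because
$B$ is compact in $L^2(\Omega)$.

\begin{proof}
Let $\mathcal G:=\{F(u)-F(\udag):u\in B\cap D(F)\}$. Cover $B\cap D(F)$ by
$L^2$-balls of radius $\varepsilon^{s/(a+s)}$. By \eqref{eq:smoothing} the image
of each lies in an $H^a$-ball of radius $C\varepsilon^{s/(a+s)}$, which we cover
in turn. This shows that $\mathcal G$ has an $\varepsilon$-net in the supremum
norm with at most $\exp(C\varepsilon^{-d/(a+s)})$ elements.

For $r\in\mathcal G$ put
\[
X(r):=\frac1n\sum_{i=1}^n\big[\rho(\xi_i-r(x_i))-\rho(\xi_i)\big],\qquad
\bar\chi(r):=\frac1n\sum_{i=1}^n\chi(r(x_i)).
\]
We claim that there is a random variable $W\ge0$ with
\begin{equation}\label{eq:W}
\E W\le CG\qquad\text{and}\qquad
c\bar\chi(r)\le X(r)+W\quad\text{for all }r\in\mathcal G.
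\end{equation}
We will use $\chi(t+t')\le4\chi(t)+4\chi(t')$. If $N=n$, this inequality and
Lemma \ref{lem:loss}(a) give \eqref{eq:W} with $c=1/8$ and
$W=\frac2n\sum_i\rho(\xi_i)$.

If $N<n$, let $\varepsilon_0:=N^{-(a+s)/d}=\sigma\sqrt{N/n}$, so that
$\chi(\varepsilon_0)\le G$. Take an $\varepsilon_0$-net
$\mathcal G_0\subset\mathcal G$ with at most $e^{CN}$ elements. By Lemma
\ref{lem:loss}(b), $Z(r):=\E X(r)-X(r)$ is sub-Gaussian with squared parameter
$4\sigma^2\bar\chi(r)/(n\kappa)$. Hence
$\E\exp(\lambda[Z(r)-\frac{c_0}8\bar\chi(r)])\le1$ for
$\lambda=c_0n\kappa/(16\sigma^2)$, and
\[
W_1:=\max_{r\in\mathcal G_0}\Big(Z(r)-\frac{c_0}8\bar\chi(r)\Big)_+
\quad\text{satisfies}\quad
\E W_1\le\frac{\log(1+\#\mathcal G_0)}\lambda\le CG .
\]
The increment $Z(r)-Z(r')$ is sub-Gaussian with parameter
$2\sigma\|r-r'\|_\infty/(\kappa\sqrt n)$. Let $W_2$ be its supremum over
$r,r'\in\mathcal G$ with $\|r-r'\|_\infty\le\varepsilon_0$. Dudley's entropy bound
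\cite[Cor.~2.2.8]{vdVW96} gives
\[
\E W_2\le\frac{C\sigma}{\kappa\sqrt n}\int_0^{\varepsilon_0}
\varepsilon^{-\frac d{2(a+s)}}\,\mathrm d\varepsilon
\le\frac{C\sigma\varepsilon_0\sqrt N}{\kappa\sqrt n}=CG .
\]
Comparing $r$ with a nearest point of $\mathcal G_0$ yields
$Z(r)\le W_1+W_2+\frac{c_0}2(\bar\chi(r)+G)$. Since $\E X(r)\ge c_0\bar\chi(r)$,
this proves \eqref{eq:W}.

Now let $r=F(\hat u)-F(\udag)$ and define $b\ge0$ by $\|r\|_{L^2}=b^{a+s}$. From
\eqref{eq:smoothing} and \eqref{eq:interp} we obtain, in this order,
\[
\|\hat u-\udag\|\le Cb^s,\qquad\|r\|_a\le Cb^s,\qquad
\|r\|_\infty\le Cb^{a+s-d/2}.
\]
As $\rho$ is $1$-Lipschitz, $S_\tau(\hat u)\le S_\tau(\udag)$ implies
$X(r)\le2\eta\|r\|_\infty$. We insert $t^2=\max\{\kappa,|t|\}\chi(t)$ and
\eqref{eq:W} into \eqref{eq:sampling} and find
\[
b^{2(a+s)}\le Cn^{-2a/d}b^{2s}
+C\big(\kappa+b^{a+s-d/2}\big)\big(W+\eta b^{a+s-d/2}\big).
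\]
After expanding, one of the five terms on the right is at least a fifth of the
left side. Therefore
\[
b^{2s}\le C\big[n^{-2s/d}+(\kappa W)^{\frac s{a+s}}+W^{2\gamma}
+(\kappa\eta)^{2\gamma}+\eta^{2s/d}\big].
\]
Both powers of $W$ are concave, and $\kappa G\le N^{-2(a+s)/d}$ by \eqref{eq:G}.
Jensen's inequality completes the proof.
\end{proof}

\begin{remark}\label{rem:ls}
For $\eta=0$ the same proof applies to least squares, with $\rho(t)=\chi(t)=t^2$
and $\kappa=1$. In that case \eqref{eq:W} bounds $\frac1n\sum_ir(x_i)^2$ directly,
and the resulting rate is $N^{-s/d}$.
\end{remark}

\section{A lower bound for all convex penalties}

The idea is as follows. Each candidate solution produces a narrow bump together
with a fine oscillating pattern. The bump dominates the reconstruction error, but
it is almost invisible in $L^1$. Each bump has its own code of patterns, and the
noise hides which code was used. The operator makes it expensive to combine a bump
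with a pattern outside its code. If two different bumps were both reconstructed
well, the midpoint of the two reconstructions would fit the noisy pattern
distinctly better than they do on average. For a convex penalty this is only
possible if their misfits are far apart. There will be too many bumps for that.

\subsection{The linear part}

We start from a linear $a$-smoothing operator $T:L^2(\Omega)\to H^a(\M)$ with the
following properties.
\begin{enumerate}
\item[(T1)] There is an open cube $Q\subset\M$ such that every
$g\in C_c^\infty(Q)$ has a preimage $T^{-1}g\in H^s_0(\Omega)$, and
$\|T^{-1}g\|_{H^s}\le C\|g\|_{H^{a+s}(\R^d)}$.
\item[(T2)] There is an open cube $Q_0\subset\M$ on which all functions $Tu$
vanish.
\end{enumerate}

\begin{example}
For $\Omega=(0,1)$ and $\M=(-1,1)$, we can take $a$-fold integration,
$(Tu)(x)=\int_0^{\max\{x,0\}}\frac{(x-y)^{a-1}}{(a-1)!}u(y)\,\mathrm dy$. Here
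$T^{-1}g=g^{(a)}$.

In any dimension, suppose $\overline\Omega\subset\M$. Let $\Lambda$ be the
positive self-adjoint operator in $L^2(\Omega)$ with
$D(\Lambda^{2a})=H^{2a}_0(\Omega)$ and $\|\Lambda^{2a}g\|=\|g\|_{H^{2a}}$. For
$0\le t\le2a$, interpolation identifies $D(\Lambda^t)$ with the closure of
$C^\infty_c(\Omega)$ in $H^t(\R^d)$, see \cite[Ch.~1, Sec.~11]{LM72}. Hence
$Tu:=\Lambda^{-a}u$, extended by zero, is $a$-smoothing and satisfies (T1) and
(T2).
\end{example}

A dilation of $\M$ changes only constants, so we assume that $Q$ contains two
disjoint open cubes $Q_1,Q_2$ of side one. Fix $\varphi\in C^\infty_c((0,1)^d)$
with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^d$. For a cube $P$,
let $\varphi_P$ be the rescaled copy supported in $P$. It equals one on the
concentric cube of half the side, the \textbf{core} of $P$. For $L$ disjoint cubes
$P_q$ of side $b\le1$ and signs $\theta_q$,
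\begin{equation}\label{eq:bump}
\Big\|\sum_{q=1}^L\theta_q\varphi_{P_q}\Big\|_{H^t(\R^d)}\le C\sqrt L\,b^{d/2-t}
\quad(0\le t\le2a),\qquad\|\varphi_{P_q}\|_a\ge cb^{d/2-a}.
\end{equation}
This follows by scaling for integer $t$ and by interpolation otherwise.

A \textbf{bump} of width $b$ is a function $\phi=c_1b^{a+s-d/2}\varphi_P$, where
$P\subset Q$ has side $b\le1$. We fix $c_1$ so that always
$\|T^{-1}\phi\|_{H^s}\le1/2$. Then
\begin{equation}\label{eq:mass}
\|\phi\|_a\asymp b^s,\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n|\phi(x_i)|\le Cb^{d\mu}\quad\text{if }b\ge n^{-1/d}.
\end{equation}
For $L=2^{kd}$, divide $Q_2$ into $L$ congruent open cubes $P_1,\dots,P_L$. The
\textbf{patterns} of amplitude $\beta$ are
\begin{equation}\label{eq:pattern}
w_\theta:=\beta\sum_{q=1}^L\theta_q\varphi_{P_q},\qquad\theta\in\{\pm1\}^L .
\end{equation}
By \eqref{eq:bump}, $\|w_\theta\|_{H^t}\le C\beta L^{t/d}$ for $0\le t\le 2a$.

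\subsection{Indistinguishable codes}

The next lemma combines the Gilbert--Var\-sha\-mov bound with a second moment form
of soft covering, cf.\ \cite{Wyn75}. Let $p_\theta$ be the density of
$\mathcal N(\theta/4,I_L)$.

\begin{lemma}\label{lem:codes}
For all $L,J\ge1$ there is a set $\Theta\subset\{\pm1\}^L$, any two elements of
which differ in at least $L/4$ positions, and a partition
$\Theta=\Theta_1\cup\dots\cup\Theta_J$ into possibly empty sets such that
\[
\pi:=\frac1{\#\Theta}\sum_{\theta\in\Theta}p_\theta,\quad
\pi_j:=\frac J{\#\Theta}\sum_{\theta\in\Theta_j}p_\theta
\quad\text{satisfy}\quad
\frac1J\sum_{j=1}^J\|\pi_j-\pi\|_{L^1}\le\sqrt J\,e^{-L/32}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality a Hamming ball of radius $L/4$ has at most
$2^Le^{-L/8}$ points. A maximal separated set $\Theta$ thus has at least $e^{L/8}$
elements. Assign them to the $J$ classes independently and uniformly. Then
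$\pi_j(z)$ has mean $\pi(z)$ and variance at most
$J(\#\Theta)^{-2}\sum_\theta p_\theta(z)^2$. Since $\int p_\theta^2/p_0=e^{L/16}$,
the Cauchy--Schwarz inequality gives
\[
\big(\E\|\pi_j-\pi\|_{L^1}\big)^2\le\E\int\frac{(\pi_j-\pi)^2}{p_0}
\le\frac{Je^{L/16}}{\#\Theta}\le Je^{-L/16}.
\]
Some assignment therefore has the asserted property.
\end{proof}

\subsection{Construction of the forward operator}

To serve all $n$, $\sigma$ and $\tau$ with one operator, we use countably many
scales. A \textbf{configuration} is a triple of integers $(l,k,m)$ with $l\ge l_0$
and $1\le k,m\le l^2$. Its parameters are
\[
b=2^{-l},\qquad L=2^{kd},\qquad\beta=2^{-m},\qquad J=\lfloor b^{-d}l^{-6}\rfloor,
\]
where $l_0\ge2$ is so large that always $J\ge1$. For each configuration we fix
codes $\Theta_1,\dots,\Theta_J$ from Lemma \ref{lem:codes} and bumps
$\phi_1,\dots,\phi_J$ of width $b$ on dyadic subcubes of $Q_1$. The total volume
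required is at most $\sum_{l\ge2}l^4l^{-6}<1$. Choosing the cubes in order of
decreasing size, we can thus make all of them disjoint. Then all bumps of all
configurations are orthogonal in $H^a(\M)$.

Let $\delta:=\|\phi_j\|_a\asymp b^s$, which does not depend on $j$. We call a
configuration \textbf{admissible} if its patterns satisfy
$\|w_\theta\|_a\le\delta/16$.

\begin{lemma}\label{lem:Delta}
There is a $1$-Lipschitz function $\Delta:H^a(\M)\to[0,\infty)$ which is
$C^\infty$ away from $0$, vanishes on $C^\infty_c(Q_2)$, and has the following
properties in every admissible configuration.
\begin{enumerate}
\item[(a)] $\Delta(\phi_j+w_\theta)=0$ for $\theta\in\Theta_j$.
\item[(b)] If $\Theta_j\neq\emptyset$ and $\|g-\phi_j\|_a\le\delta/8$, then
$\Delta(g)\le\delta/2$, and there is $\theta\in\Theta_j$ with
$\|g-\phi_j-w_\theta\|_a\le\Delta(g)+\beta^2$.
\item[(c)] If $j\ne j'$, $\|g-\phi_j\|_a\le\delta/8$ and
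$\|g'-\phi_{j'}\|_a\le\delta/8$, then $\Delta\big(\frac{g+g'}2\big)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each admissible configuration and each $j$ put
\[
D_j(g):=\min\Big\{\min_{\theta\in\Theta_j}\|g-\phi_j-w_\theta\|_a,\
\frac\delta2-\|g-\phi_j\|_a\Big\}.
\]
Replace each norm by $(\varepsilon^2+\|\cdot\|_a^2)^{1/2}$ and the finite minimum
by $-\varepsilon\log\sum e^{-(\cdot)/\varepsilon}$. For small $\varepsilon$ this
gives a smooth $1$-Lipschitz function within $\beta^2/3$ of $D_j$. Compose it with
a smooth $h$ such that $0\le h'\le1$, $h(t)=0$ for $t\le\beta^2/3$, and
$h(t)\ge t-2\beta^2/3$. The result $\Delta_j$ is smooth and $1$-Lipschitz, and
\[
(D_j-\beta^2)_+\le\Delta_j\le(D_j)_+ .
\]
In particular $\Delta_j$ vanishes outside the ball of radius $\delta/2$ about
$\phi_j$.

Two different bumps with norms $\delta,\delta'$ have distance
$(\delta^2+\delta'^2)^{1/2}>(\delta+\delta')/2$, so all these balls are disjoint.
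They accumulate only at $0$, and by orthogonality they do not meet
$C^\infty_c(Q_2)$. Let $\Delta$ be the supremum of all the functions $\Delta_j$.
It has the stated regularity, vanishes on $C^\infty_c(Q_2)$ and satisfies (a).

In (b), the first entry of the minimum defining $D_j(g)$ is at most $3\delta/16$
and the second is at least $3\delta/8$, which gives the claim. In (c), the
midpoint is within $\delta/8$ of $(\phi_j+\phi_{j'})/2$. The latter point has
distance $\delta/\sqrt2>\delta/2+\delta/8$ from $\phi_j$ and $\phi_{j'}$. Its
distance from any other bump, of norm $\delta'$, is
$(\delta^2/2+\delta'^2)^{1/2}>\delta'/2+\delta/8$. So the midpoint lies in none of
the balls.
\end{proof}

Fix any $\psi\in C^\infty_c(Q_0)$, $\psi\neq0$, and define
\begin{equation}\label{eq:F}
F(u):=Tu+\Delta(Tu)\,\psi,\qquad u\in D(F):=L^2(\Omega).
\end{equation}
By (T2) we have $\|F(u)-F(v)\|_{L^2}\ge\|Tu-Tv\|_{L^2}$. Since $\Delta$ is
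Lipschitz, $F$ is $a$-smoothing. It is $C^\infty$ away from $0$. The perturbation
$F-T$ takes values in a line, and its Lipschitz constant can be made arbitrarily
small by scaling $\psi$.

\subsection{Resulting lower bound}

We only need $\Pen$ to be \textbf{quasi-convex}, that is, to have convex sublevel
sets. We also allow $\alpha$ to be chosen by an oracle which knows $\udag$.

\begin{theorem}\label{thm:lower}
Let $F$ be given by \eqref{eq:F}. There are constants $K,c>0$ such that the
following holds whenever $G\ge KN^{-\mu}$. Let $\Pen$ be any quasi-convex penalty,
and let $\hat u=\hat u(\gobs;\udag)$ be a minimizer of \eqref{eq:tik} for some
$\alpha=\alpha(\gobs;\udag)>0$. Then there is $\udag\in B$ such that, for the
uncorrupted data \eqref{eq:data},
\[
\mathbb P\big[\|\hat u-\udag\|\ge cG^\gamma\big]\ge\frac12 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:G} we have $N\ge K^2$, so $N$ is large if $K$ is. We will fix small
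constants $c_2,c_3,c_4,c_5\in(0,1]$ in this order, and $K$ last. Functions are
identified with their sample vectors where convenient.

\emph{Step 1: Choice of the configuration.} Let $L=2^{kd}$, $\beta=2^{-m}$ and
$b=2^{-l}$ be the largest numbers of these forms with
\[
L\le c_3N,\qquad\beta\le c_2\sigma\sqrt{L/n},\qquad b^{d\mu}\le c_5G .
\]
Each cube $P_q$ contains at most $Cn/L$ points, so we can fix $c_2$ such that
\begin{equation}\label{eq:snr}
16\beta^2\sum_{i=1}^n\varphi_{P_q}(x_i)^2\le\sigma^2\qquad\text{for all }q.
\end{equation}
As $\sigma/\sqrt n\le N^{-\mu}$, we have
$\|T^{-1}w_\theta\|_{H^s}\le C\beta L^{\mu-1/2}\le C(L/N)^\mu\le1/2$ for small
$c_3$. From $KN^{-\mu}\le G$ and \eqref{eq:G} we get
\begin{equation}\label{eq:sizes}
\frac{\beta^2}\kappa\asymp G,\qquad
cG\le\beta\le\min\{\sigma,N^{1/2-\mu}\},\qquad
cN^{1-\frac1{2\mu}}\le b^{-d}\le CK^{-\frac1\mu}N .
\end{equation}
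For large $K$ it follows that $l\ge l_0$, that $1\le k,m\le Cl\le l^2$, and that
$J\le b^{-d}\le L\le n$. Moreover, $\|w_\theta\|_a\le CN^{-s/d}$, whereas
$\delta\asymp G^\gamma\ge K^\gamma N^{-s/d}$. So $(l,k,m)$ is an admissible
configuration for large $K$. Our candidate solutions are
\[
u_\theta:=T^{-1}(\phi_j+w_\theta)\in B,\qquad\theta\in\Theta_j,\quad j=1,\dots,J .
\]
By Lemma \ref{lem:Delta}(a), $u_\theta$ produces the data $\gobs=\phi_j+Y$ with
$Y=w_\theta+\xi$.

\emph{Step 2: Typical data.} For $Y\in\R^n$ define
\[
\ell(f):=\frac1n\sum_{i=1}^n\big[\rho(Y_i-f(x_i))-\rho(Y_i)\big],\qquad
Z_q:=\frac1n\sum_{x_i\in\operatorname{core}(P_q)}\Gamma_{\beta/2}(Y_i).
\]
Choose $C_0\ge1$ with $\|\cdot\|_\infty\le C_0\|\cdot\|_a$ and let
$t_0:=\beta/(4C_0)$. Call $Y$ \textbf{typical} if
\begin{enumerate}
\item[(i)] $Z_q\ge8c_4\beta^2/(\kappa L)$ for all but at most $L/8$ indices $q$;
\item[(ii)] $\ell(t\psi)\ge c_4\beta t/\kappa$ for $t\ge t_0$;
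\item[(iii)] $\ell(t\psi)\ge-c_4\beta t_0/(2\kappa)$ for $0\le t\le t_0$.
\end{enumerate}
We show that $Y=w_\theta+\xi$ is typical with probability at least $0.9$ for every
$\theta$.

For small $c_3$, each core contains at least $cn/L$ points. Lemma
\ref{lem:loss}(c) gives $\E Z_q\ge c\beta^2/(\kappa L)$ and
$\operatorname{Var}Z_q\le\frac{2\sigma\beta}{\kappa n}\E Z_q$. By Chebyshev's
inequality,
\[
\mathbb P\big[Z_q<\tfrac12\E Z_q\big]\le\frac{C\sigma L}{n\beta}
\le C\sqrt{\frac Ln}\le C\sqrt{c_3},
\]
with $C$ independent of $c_3$. Fix $c_3$ so that this is at most $0.01$. By
Markov's inequality, (i) then holds with probability at least $0.92$ for small
$c_4$.

On $Q_0$ we have $Y_i=\xi_i$. By Lemma \ref{lem:loss}(a),(b) and quasi-uniformity,
$\ell(t_0\psi)$ has mean at least $c\beta^2/\kappa$ and standard deviation at most
$C\sigma\beta/(\kappa\sqrt n)\le C\beta^2/(\kappa\sqrt L)$. For small $c_4$, the
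inequality in (ii) thus holds at $t=t_0$ with probability at least $1-C/L$. It
extends to $t\ge t_0$ because $\ell$ is convex and $\ell(0)=0$.

Convexity also gives $\ell(t\psi)\ge-tV$ with
$V:=\frac1n\sum_i\rho'(\xi_i)\psi(x_i)$. The variable $V$ is centered. Since
$|\rho'(y)|\le\min\{1,|y|/\tau\}$, its standard deviation is at most
$C\sigma/(\kappa\sqrt n)\le C\beta/(\kappa\sqrt L)$. Hence (iii) holds with
probability at least $1-C/L$. The claim follows for large $K$.

\emph{Step 3: Few bumps can be recovered.} Let $A(Y)$ be the set of all $j$ such
that, for some $\theta\in\Theta_j$, the element
$\hat u_j:=\hat u(\phi_j+Y;u_\theta)$ satisfies
$\|T\hat u_j-\phi_j\|_a\le\delta/8$. We claim that
\begin{equation}\label{eq:few}
\#A(Y)\le J/10\qquad\text{for typical }Y.
\end{equation}
For $j\in A(Y)$ fix one such $\hat u_j$ and put
\[
f_j:=T\hat u_j-\phi_j,\qquad t_j:=\Delta(T\hat u_j),\qquad
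z_j:=\ell(f_j+t_j\psi)=\ell(f_j)+\ell(t_j\psi).
\]
The last equality holds because $f_j$ vanishes on $Q_0$. For the data $\phi_j+Y$,
the misfit $S_\tau(u)$ equals $\ell(F(u)-\phi_j)$ up to an additive constant, and
$z_j$ is the value of this expression at $\hat u_j$. By Lemma \ref{lem:Delta}(b)
there is $\theta^j\in\Theta_j$ with
\begin{equation}\label{eq:close}
\|f_j-w_{\theta^j}\|_\infty\le C_0(t_j+\beta^2).
\end{equation}

Take two different indices $j,j'\in A(Y)$, labeled so that
$\Pen(\hat u_{j'})\le\Pen(\hat u_j)$. The midpoint
$\bar u:=(\hat u_j+\hat u_{j'})/2$ satisfies $\Pen(\bar u)\le\Pen(\hat u_j)<\infty$.
Whatever $\alpha$ was used for $\hat u_j$, the element $\bar u$ therefore cannot
fit the data $\phi_j+Y$ better than $\hat u_j$ does. Lemma \ref{lem:Delta}(c) gives
$F(\bar u)=T\bar u$. Using \eqref{eq:mass} and the Lipschitz continuity of $\rho$,
we obtain
\[
z_j\le\ell\Big(\frac{f_j+f_{j'}}2+\frac{\phi_{j'}-\phi_j}2\Big)
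\le\ell\Big(\frac{f_j+f_{j'}}2\Big)+Cb^{d\mu}.
\]
With $\bar\Gamma:=\ell(f_j)+\ell(f_{j'})-2\ell\big(\frac{f_j+f_{j'}}2\big)\ge0$,
this reads
\begin{equation}\label{eq:mid}
z_{j'}-z_j\ge\bar\Gamma+\ell(t_j\psi)+\ell(t_{j'}\psi)-Cb^{d\mu}.
\end{equation}

Let $t:=\max\{t_j,t_{j'}\}$. If $t\ge t_0$, then by (ii) and (iii) the first three
terms on the right sum to at least $c_4\beta t/(2\kappa)$.

If $t<t_0$, the right side of \eqref{eq:close} is at most $\beta/2$ for both
indices, since $\beta$ is small for large $K$. The words $\theta^j$ and
$\theta^{j'}$ differ in at least $L/4$ positions $q$. On the core of each such
$P_q$, one of $f_j,f_{j'}$ is at least $\beta/2$ and the other is at most
$-\beta/2$. By Lemma \ref{lem:loss}(d), this core contributes at least $Z_q$ to
$\bar\Gamma$. All other contributions are nonnegative, so (i) gives
$\bar\Gamma\ge c_4\beta^2/\kappa$. By (iii) and $t_0\le\beta/4$, the three terms
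sum to at least $3c_4\beta^2/(4\kappa)$.

In both cases the sum is at least $c\frac\beta\kappa(\beta+t)$, with $c$
independent of $c_5$. As $b^{d\mu}\le c_5G\le Cc_5\beta^2/\kappa$, we can fix $c_5$
so that the last term in \eqref{eq:mid} removes at most half of this. On the other
hand, \eqref{eq:close} and $t_j\le\delta/2$ give
$|z_j|\le\|f_j+t_j\psi\|_\infty\le C(\beta+t_j)\le C$. Hence
\[
|z_j-z_{j'}|\ge c\,\frac\beta\kappa\big(\beta+|z_j|+|z_{j'}|\big)
\qquad\text{for all }j\ne j'\text{ in }A(Y).
\]
So the interval between any two of the numbers $z_j$ has measure at least
$c\beta/\kappa$ with respect to $\mathrm dz/(\beta+|z|)$. The interval $[-C,C]$
has measure at most $C\log(2/\beta)$. By \eqref{eq:sizes},
$\kappa/\beta\le C\beta/G\le C\sqrt N$ and $\beta\ge cN^{-\mu}$. We conclude that
\[
\#A(Y)\le C\sqrt N\log N,\qquad\text{while}\qquad
J\ge cN^{1-\frac1{2\mu}}(\log N)^{-6}.
\]
Since $\mu>1$, this proves \eqref{eq:few} for large $K$.

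\emph{Step 4: Averaging.} Let $\mathbb P_\theta$ be the law of $w_\theta+\xi$, and
put
\[
\Pi:=\frac1{\#\Theta}\sum_{\theta\in\Theta}\mathbb P_\theta,\qquad
\Pi_j:=\frac J{\#\Theta}\sum_{\theta\in\Theta_j}\mathbb P_\theta .
\]
The sample vectors $v_q\in\R^n$ of the functions $\varphi_{P_q}$ are orthogonal.
By \eqref{eq:snr}, the matrix $\Sigma:=\sigma^2I-16\beta^2\sum_qv_qv_q^\top$ is
therefore positive semidefinite. If $\zeta\sim\mathcal N(\theta/4,I_L)$ and
$\zeta'\sim\mathcal N(0,\Sigma)$ are independent, then
$4\beta\sum_q\zeta_qv_q+\zeta'$ has the law $\mathbb P_\theta$. Thus $\Pi_j$ and
$\Pi$ arise from $\pi_j$ and $\pi$ through the same Markov kernel, and on every
event they differ by at most $\|\pi_j-\pi\|_{L^1}$.

Let $\|T\|$ be the norm of $T:L^2(\Omega)\to H^a(\M)$. If $\theta\in\Theta_j$ and
$\|\hat u(\phi_j+Y;u_\theta)-u_\theta\|\le\delta/(16\|T\|)$, then $j\in A(Y)$ by
admissibility. The probability of this event, averaged over $\theta\in\Theta$, is
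at most
\[
\frac1J\sum_{j=1}^J\Pi_j\big[j\in A(Y)\big]
\le\int\frac{\#A(Y)}J\,\mathrm d\Pi(Y)+\sqrt J\,e^{-L/32}
\le0.2+\sqrt L\,e^{-L/32}.
\]
Here we used Lemma \ref{lem:codes}, Step 2 and \eqref{eq:few}. The right side is
below $1/2$ for large $K$. Since $\delta\asymp G^\gamma$, some $u_\theta$ has the
asserted property.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] The only property of $\hat u$ used above is that no element has both a
smaller misfit and a penalty at most $\Pen(\hat u)$. The theorem thus also covers
minimization of $S_\tau$ subject to $\Pen(u)\le R$, with an arbitrary choice of
$R$.
\item[(b)] The nonlinearity can be moved into the domain. Let $T$ satisfy only
(T1), and restrict it to the closed set $\{u:\Delta(Tu)=0\}$. This set contains
all $u_\theta$ and the midpoints $\bar u$. The proof applies with $\psi=0$ and
$t_j=0$, and conditions (ii) and (iii) are not needed. This includes a restriction
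of the test operator of \cite[Sec.~5.2]{BW25}, for which $a=2$, $d=1$ and
$T^{-1}g=-g''$.
\end{enumerate}
\end{remark}

\section{Exact rates of convergence and optimality}

\subsection{The minimax rate}

We first record the benchmark for our operator. The arguments are standard, see
\cite[Ch.~2]{Tsy09} and, for the outlier terms, \cite{ZW23,MAM25}.

\begin{lemma}\label{lem:minimax}
Let $F$ be given by \eqref{eq:F} and let $0\le\eta\le1$. For every estimator
$\hat u=\hat u(\gobs)$ there are $\udag\in B$ and an $\eta$-corruption such that
\[
\big(\E\|\hat u-\udag\|^2\big)^{1/2}\ge
c\big[N^{-s/d}+(\sigma\eta)^\gamma+\eta^{s/d}\big].
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:Delta}, $F(T^{-1}g)=g$ for $g\in C^\infty_c(Q_2)$. Take all
patterns \eqref{eq:pattern} with $4N\le L\le CN$ and $\beta=cL^{-(a+s)/d}$, where
$c\le1$ is so small that $T^{-1}w_\theta\in B$. At least half of the cubes $P_q$
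contain at most $n/(2N)$ points. Changing the sign on such a cube changes the law
of the data by a Kullback--Leibler divergence of zero if $N=n$, and of at most
$\beta^2n/(N\sigma^2)\le1$ if $N<n$. The $\varphi_{P_q}$ are orthogonal in
$H^a(\M)$, so Assouad's lemma and \eqref{eq:bump} give
\[
\max_\theta\E\|T\hat u-w_\theta\|_a^2\ge c\beta^2L^{2a/d}\ge cN^{-2s/d}.
\]
As $T$ is bounded, this yields the first term.

For the other terms let $b^d=c'\max\{\eta,(\sigma\eta)^{1/\mu}\}$ with a small
constant $c'$. It suffices to prove the lower bound $cb^s$. If $b<n^{-1/d}$, this
follows from the first term. Otherwise let $\phi$ be a bump of width $b$ in $Q_2$.
Couple the data for $T^{-1}\phi$ and for $0$ maximally in each coordinate. The
expected number of differing entries is at most
\[
\sum_{i=1}^n\min\{1,|\phi(x_i)|/\sigma\}\le Cn\min\{b^d,b^{d\mu}/\sigma\}
\le\eta n/2 .
\]
With probability at least $1/2$, an $\eta$-corruption can therefore turn the first
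data vector into the second. On this event the two estimates coincide, although
the two solutions have distance at least $cb^s$.
\end{proof}

\subsection{The best convex penalty in the Gaussian case}

For uncorrupted data and $B\cap D(F)\neq\emptyset$ let
\[
\mathcal E_\tau(F):=\inf_{\Pen}\ \inf_{\hat u}\ \sup_{\udag\in B\cap D(F)}
\big(\E\|\hat u-\udag\|^2\big)^{1/2}.
\]
The first infimum runs over all convex penalties. The second runs over all
estimators which minimize \eqref{eq:tik} for some $\alpha=\alpha(\gobs)$.

\begin{corollary}\label{cor:exact}
For every $a$-smoothing $F$ with closed domain, and all $\tau\ge0$,
\[
\mathcal E_\tau(F)\le C\Big[N^{-s/d}
+\Big(\frac{\sigma^2}{\sigma+\tau}\,\frac Nn\Big)^\gamma\Big].
\]
For the operator \eqref{eq:F} the reverse inequality holds as well, with a constant
$c>0$ in place of $C$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $\eta=0$. If $G\ge KN^{-\mu}$, then
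$N^{-s/d}\le K^{-\gamma}G^\gamma$ and Theorem \ref{thm:lower} applies. Otherwise
$G^\gamma\le K^\gamma N^{-s/d}$, and Lemma \ref{lem:minimax} with $\eta=0$ applies.
\end{proof}

For $\tau=0$, and more generally for $\tau\le C\sigma$, this is \eqref{eq:main}.
The table in the introduction follows because $N=n$ exactly when
$\sigma\le n^{1/2-\mu}$, and $N\le\sqrt n$ exactly when $\sigma\ge n^{(1-\mu)/2}$.

\begin{remark}
The sampling error $n^{-s/d}$ is at most $\sigma^\gamma$ if and only if
$n\ge\sigma^{-1/\mu}$. For all these $n$, the penalty $\iota_B$ attains the rate
\eqref{eq:BW}, without the hypothesis on the discretization term made in
\cite{BW25}. For the operator \eqref{eq:F}, no convex penalty improves on this
rate as long as $n\le\sigma^{-d/(a+s)}$. At $n\asymp\sigma^{-d/(a+s)}$ we have
\[
\mathcal E_0(F)\asymp\sigma^{\frac{2s}{2a+2s+d}},\qquad\text{whereas}\qquad
N^{-s/d}\asymp\sigma^{\frac{2s}{2a+2s}}.
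\]
By Remark \ref{rem:ls}, $L^1$ data fitting then loses a factor of order
$n^{\gamma/2}$ against least squares.
\end{remark}

\subsection{Robustness without loss}

This loss is not forced by robustness itself.

\begin{corollary}\label{cor:huber}
Let $F$ be $a$-smoothing with closed domain, $\udag\in B\cap D(F)$, $\Pen=\iota_B$
and $\tau=N^{1-\mu}$. For every $\eta\in[0,1]$ and $\eta$-corrupted data,
minimizers of \eqref{eq:tik} satisfy
\[
\big(\E\|\hat u_\alpha-\udag\|^2\big)^{1/2}\le
C\big[N^{-s/d}+(\sigma\eta)^\gamma+\eta^{s/d}\big].
\]
For the operator \eqref{eq:F} this is the minimax rate over $B$, for all $\eta$
simultaneously.
\end{corollary}

\begin{proof}
By \eqref{eq:G}, $G\le\sigma^2N/(n\tau)\le N^{1-2\mu}/\tau=N^{-\mu}$.
Distinguishing $\eta\le1/N$ and $\eta>1/N$ gives
$\tau\eta\le\max\{N^{-\mu},\eta^\mu\}$. Now apply Theorem \ref{thm:upper} and Lemma
\ref{lem:minimax}.
\end{proof}

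\section{Conclusion}

Over the class of $a$-smoothing operators, the effective noise level $\sigma$ in
the rate of B\"atz and Werner can be lowered to $\sigma N/n$ by a convex penalty,
until the minimax rate is reached. It cannot be lowered further. For
$n^{-\mu}\ll\sigma\ll n^{(1-\mu)/2}$, $L^1$ data fitting therefore has a price in
the worst case over this class. A Huber fidelity with a larger threshold avoids it
and remains optimally robust.

Some questions remain open. We have not determined the best rate of $L^1$ data
fitting for linear operators on convex domains when the convex penalty may be
adapted to the operator. The operator \eqref{eq:F} is built for the purpose, and
it would be useful to know whether standard restrictions on the nonlinearity, such
as a tangential cone condition, exclude the effect. Finally, the constraint $B$
and the threshold in Corollary \ref{cor:huber} use the smoothness of $\udag$, so a
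data-driven choice of both would be of interest.

\end{document}
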